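# Competitive Online Algorithms with Unknown Costs and Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online problems, such as paging, $k$-server and task systems, in which requests are adversarial and both the costs and the stochastic dynamics are *unknown*. Competitive algorithms take this model as an input, and versions that learn it from samples have been designed one problem at a time. We show that if the state can be reset at a bounded price $D$, learning the model costs nothing in the competitive ratio and only a sublinear additive term. Our algorithm, Urn-MW, runs multiplicative weights over simulated copies of any known-model algorithm and scores them with optimistic cost estimates. An exchangeability argument lets the real system follow a simulation that has exactly the law its algorithm expects. For tabular models with $d$ parameters, we also determine the optimal additive term. If the known-model guarantee is $U$, a player can achieve $U+\tilde O(\sqrt{DdU}+Dd)$, and this is tight up to logarithms. In particular, $k$-server on an unknown metric admits the best ratio available for that same metric when it is known.

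## 1 Introduction

Caches, vehicle fleets and power plants serve a stream of requests by moving between states. The requests are hard to predict and are usually modelled as adversarial. The system that serves them is fixed, but its latencies, travel times and failure probabilities are often *unknown*. They can be measured only by operating it.

Performance in such problems is measured by the *competitive ratio*. An algorithm has ratio $\rho$ if its expected cost is at most $\rho\,\mathrm{OPT}+\alpha$ on every request sequence, where $\mathrm{OPT}$ is the offline optimum [5]. The classical guarantees assume that the model of the system is given. Levy, Touitou and Rosenberg [18] removed this assumption for weighted paging, and pointed to other online problems with sampled costs as a next step. This raises a general question: *does every competitive guarantee survive when the model must be learned, and at what additive cost?*

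In this paper, we answer this question for all finite problems whose state can be reset at a bounded price. Our starting point is the GP-MW algorithm of Sessa, Bogunovic, Kamgarpour and Krause [22] for unknown repeated games. They observe that a player who sees the opponent's action can score all her alternatives optimistically, and can then run multiplicative weights (MW) as if she had full information. Estimation errors are charged only where she actually plays. In an online problem, the request is such an observed action, and we take the alternatives to be entire online algorithms.

| | Problem | Unknown | Ratio | Cost of learning |
|---|---|---|---|---|
| [18] | paging, $n$ pages, $k$ slots | weights | $O(\log k)$ | $\tilde O(\sqrt{nT})$ |
| [20] | episodic task systems, $n$ states | service costs | $O(\log^2 n)$ | kernel-dependent |
| Corollary 1 | any, with resets | kernel costs, dynamics | $\rho$ | $\tilde O((1+\gamma_T)\sqrt T)$ |
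| Corollary 2, Theorem 3 | any, with resets | tabular costs, dynamics | $\rho$ | $\tilde\Theta(\sqrt{DdU}+Dd)$ |

*Table 1: Guarantees over $T$ rounds. Here $U=\rho\,\mathrm{OPT}+\alpha$ is the guarantee for the true model when it is known, and $\gamma_T$ is the maximum information gain. The third row shows only the dependence on $T$.*

**Related Work.** The closest results are [18] and [20]. The former adapts a fractional paging algorithm and its rounding scheme to confidence bounds on the weights. The latter combines Gaussian process (GP) confidence bounds with a particular mirror descent algorithm for task systems, and assumes that the metric is known. Both rely on the internal structure of one algorithm, and both have known deterministic dynamics. For linear-quadratic control, Goel et al. [15] attain the optimal ratio in an unknown system, up to a sublinear term, by using the form of the optimal competitive controller. We are not aware of an earlier reduction that covers arbitrary online algorithms.

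When costs are known, Blum and Burch [4] combine several online algorithms with MW. With only bandit access to these algorithms, the regret is of order $\mathrm{OPT}^{2/3}$ [10]. We obtain the exponent $1/2$ because observed requests allow every algorithm to be simulated. Work on Markov decision processes with adversarial rewards compares the learner with a fixed policy, for instance in episodes [19, 21] or in one run with known dynamics [9]. In our setting the requests also drive the dynamics, and the comparator is an online algorithm with unrestricted memory.

**Contributions.** We give an explicit black-box reduction, Urn-MW, for kernel costs and unknown dynamics (Theorem 1 and Corollary 1). For tabular models, we obtain an additive term that scales with the guarantee $U$ and only polylogarithmically with $T$ (Theorem 2 and Corollary 2), and we prove a matching lower bound (Theorem 3). We then apply these results to $k$-server, paging, task systems and taxi dispatch. The results are statistical. Unlike the algorithms of [18, 20], our players are in general not computationally efficient.

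## 2 Problem Formulation

A system has finite sets of states, actions and requests, whose sizes do not enter our bounds. The initial state $s_1$ and the horizon $T\ge2$ are known. An opponent fixes the requests $\mathbf b=(b_1,\dots,b_T)$ in advance, knowing the system and the player's strategy. Round $t$ proceeds as follows.

1. The player keeps the current state, $z_t=s_t$, or pays $D\ge1$ to *reset* it to any state $z_t$. She then picks an action $a_t$.
2. The request $b_t$ is revealed. The *move* $u_t=(z_t,a_t,b_t)$ costs $c(u_t)\in[0,1]$.
3. The move triggers an *operation* $x_t=\psi(u_t)\in[N]$, whose *outcome* $y_t\in[m]$ is a fresh draw from a distribution $\theta_{x_t}$. The next state is $s_{t+1}=f(u_t,y_t)$.

The maps $\psi$ and $f$ are known, and the *model* $\omega=(c,\theta)$ is unknown. Problems in which the request comes before the decision are included: an action is then a table with one answer for each possible request. Some way of undoing mistakes is necessary, since a blind choice between two absorbing states already causes a loss linear in $T$.

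An *algorithm* is a randomized strategy that never resets and that uses only past requests, actions and outcomes. Let $\mathrm{cost}_\omega(\mathsf P,\mathbf b)$ be the expected total cost of a strategy $\mathsf P$, including resets. The offline optimum is $\mathrm{OPT}_\omega(\mathbf b)=\min_{\mathsf A}\mathrm{cost}_\omega(\mathsf A,\mathbf b)$, where the minimizing algorithm may depend on $\omega$ and $\mathbf b$.

We are given a class $\Omega$ of models. For each $\omega\in\Omega$, we are also given an algorithm $\mathsf A_\omega$ with
$$\mathrm{cost}_\omega(\mathsf A_\omega,\mathbf b)\le U_\omega(\mathbf b):=\rho_\omega\,\mathrm{OPT}_\omega(\mathbf b)+\alpha_\omega\qquad\text{for all }\mathbf b,\tag{1}$$
where $1\le\rho_\omega\le\bar\rho$ and $\alpha_\omega\ge0$. Nothing is assumed about how $\mathsf A_\omega$ behaves in other models. The goal is a single player whose cost nearly meets the bound $U_\omega(\mathbf b)$ for all $\omega$ and $\mathbf b$. The notation $\tilde O$ hides polylogarithmic factors in $D,N,m,T,\bar\rho$.

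**Feedback model.** The player observes every request and the outcome of each of her own moves. Information about costs comes in one of two forms.

- **(K) Kernel costs.** The function $c$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a known kernel $\kappa$ with $\kappa(u,u)\le1$. The player observes $c(u_t)+\epsilon_t$. The $\epsilon_t$ are $1$-sub-Gaussian, independent of each other and of all other random draws.
- **(T) Tabular costs.** We have $c(u)=\mathbb E_{y\sim\theta_{\psi(u)}}\ell(u,y)$ for a known function $\ell$ with values in $[0,1]$. The model is then $\theta$ alone, which has $d=Nm$ parameters. A noisy cost sample in $[0,1]$ becomes a binary outcome by flipping a coin with that bias.

**Confidence bounds.** Under (K), let $\mathbf K_t$ be the kernel matrix of $u_1,\dots,u_t$, let $\boldsymbol\kappa_t(u)=(\kappa(u_r,u))_{r\le t}$, and let $\tilde{\mathbf c}_t$ be the vector of noisy costs. The GP posterior is
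$$\mu_t(u)=\boldsymbol\kappa_t(u)^\top(\mathbf K_t+\mathbf I)^{-1}\tilde{\mathbf c}_t,\qquad \sigma_t^2(u)=\kappa(u,u)-\boldsymbol\kappa_t(u)^\top(\mathbf K_t+\mathbf I)^{-1}\boldsymbol\kappa_t(u).$$
The maximum information gain is $\gamma_T=\max_{u_1,\dots,u_T}\frac12\log\det(\mathbf I+\mathbf K_T)$. It is polylogarithmic in $T$ for the squared exponential kernel in fixed dimension [23]. Throughout, we set
$$\beta=B+\sqrt{2(\gamma_T+\log T)},\qquad\lambda=m\log(T+1)+\log(NT^2).$$

## 3 The Urn-MW Algorithm

We first consider a finite list of *experts* $(\mathsf A^i,\theta^i)$, $i\in[M]$, with $M\ge2$. Urn-MW simulates each algorithm $\mathsf A^i$ on the observed requests, under its own dynamics $\theta^i$. As in GP-MW, every simulated move is scored with an optimistic confidence bound. The bound is never given to an expert as an input. This matters because a lower confidence bound on a metric, for example, need not be a metric. The player follows one expert and changes it rarely, by the shrinking dartboard rule of [14].

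The main difficulty is that real outcomes come from $\theta$, whereas the followed expert has a guarantee only under $\theta^i$. Even an error of order $T^{-1/2}$ per outcome can change the law of a whole run by a constant. We would like to turn each real outcome into an exact sample from $\theta^i$, altering it rarely, without knowing $\theta$.

To do so, we keep the outcomes of each operation in an urn. Given the contents of the urn, its newest element is a uniform draw from it. This conditional law is known, so it can be coupled exactly with $\theta^i$. The same symmetry underlies conformal prediction [24] and replica–surrogate matching [16].

> **Algorithm 1: Urn-MW**
>
> **Input:** experts $(\mathsf A^i,\theta^i)_{i\le M}$, learning rate $\eta$, window length $\tau$.
>
> Set $w(i)=1$ and $s^i_1=s_1$ for all $i$. Give each operation an empty *urn* and an empty *record*. Split the rounds into windows of length $\tau$. For $t=1,\dots,T$:
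>
> 1. If $t$ starts a window:
>    - Let $\hat c$ be $\mu_{t-1}-\beta\sigma_{t-1}$, clipped to $[0,1]$.
>    - Set $w(i)=0$ if, for some operation $x$ with $n\ge1$ recorded entries, $\theta^i_x$ is farther than $\sqrt{\lambda/n}$ in total variation from their empirical law. Skip this if no positive weight would remain.
>    - Draw $I_t$ proportionally to $w$.
> 2. Let each $\mathsf A^i$ choose $a^i_t$ from its simulated history. Reset to $s_t^{I_t}$ if necessary and play $a_t^{I_t}$. Observe $b_t$, $y_t$ and the noisy cost. Put $u_t^i=(s^i_t,a^i_t,b_t)$.
> 3. Add $y_t$ to the urn of $x_t$. Let $\hat q$ be the empirical law of that urn and let $q=\theta^{I_t}_{x_t}$. With probability $\min\{1,q(y_t)/\hat q(y_t)\}$, set $y_t^{I_t}=y_t$. Otherwise draw $y_t^{I_t}$ proportionally to $(q-\hat q)_+$.
> 4. For $i\ne I_t$, draw $y^i_t\sim\theta^i_{\psi(u^i_t)}$. For all $i$, set $s^i_{t+1}=f(u^i_t,y^i_t)$.
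> 5. If $x_t$ has now been triggered an even number of times, move a uniformly random element of its urn to its record.
> 6. Multiply each $w(i)$ by $e^{-\eta\hat c(u^i_t)}$. With probability $e^{-\eta\hat c(u_t)}$, set $I_{t+1}=I_t$. Otherwise draw $I_{t+1}$ proportionally to $w$.

The following theorem bounds the cost of Urn-MW. All proofs are in the supplementary material.

**Theorem 1.** *Assume (K), and run Urn-MW with $\eta=\sqrt{\log M/(DT)}$ and $\tau=\lceil\sqrt{DT/(\gamma_T+DN)}\rceil$. In any model $\omega=(c,\theta)$, for every $\mathbf b$ and every expert $i$ with $\theta^i=\theta$, its expected cost is at most*
$$\mathrm{cost}_\omega(\mathsf A^i,\mathbf b)+O\Big(\sqrt{DT(\log M+\gamma_T)}+\beta\sqrt{T\gamma_T}+D\sqrt{NT\lambda}\Big).$$

The proof splits the excess cost into three terms. The first two follow [22]: the regret of MW on the optimistic costs, and the confidence widths along the played moves. The third is the price of resets. The windows are needed because the data depend on which expert is followed, whereas the dartboard rule requires losses that do not.

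### The case of infinite model classes

The map $\omega\mapsto\mathsf A_\omega$ may be discontinuous, but the offline optimum is continuous in the model. We can therefore discretize the guarantees (1) and keep one algorithm for each cell.

**Corollary 1.** *Let $\Omega$ be any class satisfying (K) and (1). With a suitable list of experts, for all $\omega\in\Omega$ and all $\mathbf b$, the expected cost of Urn-MW is at most*
$$U_\omega(\mathbf b)+\tilde O\Big(\big(\rho_\omega B+\sqrt D+\sqrt{\gamma_T}\big)\sqrt{T\gamma_T}+D\sqrt{NmT}\Big).$$

The ratio in this bound is that of the true model, which can be much smaller than the worst ratio in $\Omega$.

## 4 The Optimal Cost of Learning

Urn-MW pays for a reset whenever it alters an outcome, and its bound grows with $T$ even if the requests are cheap to serve. For tabular models, both losses can be avoided.

**Theorem 2.** *Assume (T), fix experts $(\mathsf A^i,\theta^i)_{i\le M}$, and let $L=\log M+N\lambda\log T$. There is a player $\mathsf P$ such that, for every $i$ and $\mathbf b$, with $C^*=\mathrm{cost}_{\theta^i}(\mathsf A^i,\mathbf b)$,*
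$$\mathrm{cost}_{\theta^i}(\mathsf P,\mathbf b)\le C^*+O\big(\sqrt{DLC^*}+DL\big).$$

The proof uses minimax duality, as in [8], to reduce to random requests whose law belongs to a short known list. There we again combine MW with optimism. MW forecasts the next request, and the player plans optimistically against this forecast, with doubling confidence sets as in [17]. A total variance argument in the style of [2], together with a change of measure in the style of [13], gives the dependence on $D$ and $C^*$. The resulting player is the solution of a finite, but very large, linear program.

**Corollary 2.** *Let $\Omega$ be any class satisfying (T) and (1). There is a player $\mathsf P$ such that, for all $\omega\in\Omega$ and all $\mathbf b$,*
$$\mathrm{cost}_\omega(\mathsf P,\mathbf b)\le U_\omega(\mathbf b)+\tilde O\Big(\sqrt{DNm\,U_\omega(\mathbf b)}+DNm\Big).$$
*In particular, her cost is at most $(1+\varepsilon)U_\omega(\mathbf b)+\tilde O(DNm/\varepsilon)$ simultaneously for all $\varepsilon\in(0,1]$.*

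No general reduction can improve this bound by more than logarithmic factors.

**Theorem 3.** *Let $N,m\ge2$ and $D\ge1$ be integers, and let $d_0=(N-1)\lfloor m/2\rfloor$. Let $n$ be a positive multiple of $d_0$ with $n(D+1)\le T$. There are a two-state system, a class satisfying (T) and (1) with $\rho_\omega=1$ and $\alpha_\omega=0$, and a sequence $\mathbf b$ with $3nD/8\le U_\omega(\mathbf b)\le nD/2$ for all $\omega$, such that every player $\mathsf P$ has, for some $\omega$,*
$$\mathrm{cost}_\omega(\mathsf P,\mathbf b)\ge U_\omega(\mathbf b)+\tfrac1{16}D\sqrt{d_0n}.$$

Since $n\ge d_0\ge Nm/6$, the excess is at least a constant times $\sqrt{DNm\,U_\omega(\mathbf b)}+DNm$.

## 5 Applications

In the server, paging and taxi problems below, any strategy can postpone each movement until it is needed to serve a request, without increasing its cost (see [5]). The known-model algorithms and the optimum therefore need no resets. The player implements a reset by ordinary movements, whose true cost is at most $D$.

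### 5.1 Servers on an unknown metric

There are $k$ servers on $n$ points with unknown distances in $[0,1]$. Moving a server yields an independent sample in $[0,1]$ whose mean is the distance travelled. A state is a configuration of the servers and an operation is a pair of points, so $D=k$, $N=n^2$ and $m=2$. Corollary 2 gives expected cost at most
$$(1+\varepsilon)(\rho\,\mathrm{OPT}+\alpha)+\tilde O(kn^2/\varepsilon).$$
Here $(\rho,\alpha)$ is the guarantee of whichever randomized algorithm we assign to the true metric. One choice gives $\rho=O(\log^2k\log n)$ [7]. Any better ratio, for all metrics or for particular ones, transfers in the same way.

### 5.2 Paging with unknown weights

In the model of [18], evicting a page yields a sample of its weight. We have $D=k$, $N=n+1$ and $m=2$. Applying Corollary 2 to the algorithm of [3], whose additive constant $\alpha$ does not depend on $T$, gives
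$$O(\log k)\,\mathrm{OPT}+2\alpha+\tilde O(kn).$$
Thus the term $\tilde O(\sqrt{nT})$ of [18] can be replaced by one that is polylogarithmic in $T$. Moreover, the ratio can be taken equal to any ratio achievable for the true weights.

### 5.3 Task systems with correlated costs

The player sees a context, moves to one of $n$ points, and pays a movement cost and a service cost. Suppose that both are unknown and that their sum, scaled to $[0,1]$, satisfies (K). With $D=N=m=1$, Corollary 1 gives
$$\rho\,\mathrm{OPT}+\alpha+\tilde O\big(\rho B\sqrt{T\gamma_T}+(1+\gamma_T)\sqrt T\big),$$
for example with $\rho=O(\log^2n)$ [6]. In comparison with [20], this requires neither episodes nor knowledge of the metric.

### 5.4 Taxi dispatch

There are $k$ taxis on $n$ points. The opponent chooses pickup points, and each passenger's destination is drawn from an unknown law that depends on the pickup point. The cost is the distance driven empty, and the metric is again unknown. An operation is a pair consisting of a taxi location and a pickup point. Its outcome is a cost bit together with a destination, so $D=k$, $N=n^2$ and $m=2n$. Every guarantee $U$ of the form (1) becomes $(1+\varepsilon)U+\tilde O(kn^3/\varepsilon)$, including guarantees that exploit the destination laws.

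## 6 Conclusions

We have shown that, with observed requests and resets of bounded price, every competitive ratio against an oblivious opponent carries over to unknown costs and dynamics. For tabular models, we have determined the worst-case additive cost up to logarithms. We have not addressed which problems admit an efficient reduction, whether the kernel bound is optimal, or how far the reset assumption can be weakened.

# Supplementary Material

We write $\mathrm{TV}$ for total variation distance and $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Recall that $H$ is a metric, that $H^2\le\min\{2,\mathrm{KL}\}$, and that $\mathrm{TV}^2\le\mathrm{KL}/2$.

## A Proof of Theorem 1

We use two known concentration results.

**Lemma 1 (Confidence bounds).**

*(a) Under (K), for any adaptive choice of moves, with probability at least $1-1/T$ we have $|\mu_t(u)-c(u)|\le\beta\sigma_t(u)$ for all $u$ and $t\le T$.*

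*(b) For each $x$, let $\bar\theta_{x,n}$ be the empirical law of the first $n$ terms of an i.i.d. sequence with law $\theta_x$. With probability at least $1-1/T$, we have $\mathrm{KL}(\bar\theta_{x,n}\|\theta_x)\le\lambda/n$ for all $x$ and $1\le n\le T$.*

Part (a) is [1, Theorem 3.11] with regularization $1$; see also [22, Lemma 1]. Part (b) follows by a union bound from the inequality $\mathbb P(\mathrm{KL}(\bar\theta_{x,n}\|\theta_x)>\lambda/n)\le(n+1)^me^{-\lambda}$ [11, Theorem 11.2.1].

At any point of the run, the *public history* consists of the simulated actions and outcomes, the indices $I_t$, the noisy costs and the records. It does not include the real outcomes, the urns, or whether resets took place. The weights, the function $\hat c$ and the sizes of the urns are determined by it. So is the played move, because the reset in step 2 ensures $u_t=u_t^{I_t}$.

**Lemma 2 (Exact simulation).** *Conditionally on the public history at the corresponding point of the run:*

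1. *the urns are independent, and the urn of $x$ is a multiset of i.i.d. draws from $\theta_x$;*
2. *the next simulated outcomes $(y^i_t)_{i\le M}$ are independent, with laws $\theta^i_{\psi(u^i_t)}$;*
3. *the next entry of the record of $x$ has law $\theta_x$.*

*Proof.* We show that every step preserves property 1, and obtain the other two properties along the way. Steps 1, 2, 4 and 6 extend the public history using only that history and fresh randomness, so they preserve property 1.

Consider step 3. The outcome $y_t$ is a fresh draw from $\theta_{x_t}$, so the enlarged urn is again an i.i.d. multiset. Condition on the public history and on all urns *after* the insertion. By exchangeability, $y_t$ has law $\hat q$. The probability of rejection is therefore $\sum_y(\hat q(y)-q(y))_+=\mathrm{TV}(\hat q,q)$, which is also the total mass of $(q-\hat q)_+$. Hence $y_t^{I_t}$ equals $y$ with probability
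$$\min\{\hat q(y),q(y)\}+(q(y)-\hat q(y))_+=q(y).$$
This does not depend on the urns. So $y_t^{I_t}$ is conditionally independent of them, and making it public preserves property 1. Together with step 4, this proves property 2.

In step 5, a uniformly random element of an i.i.d. multiset has law $\theta_x$. It is independent of the remaining elements, which again form an i.i.d. multiset. This proves property 3 and preserves property 1. ∎

We can now prove the theorem. The total cost is at most $2DT$, so we may assume $N\le T$. Let $i^*$ be an expert with $\theta^{i^*}=\theta$.

By Lemma 2, each record is an initial segment of an i.i.d. sequence. Let $E$ be the event on which Lemma 1(a) holds and Lemma 1(b) holds for the records. Then $\mathbb P(E^c)\le2/T$, and on $E$ the expert $i^*$ is never eliminated. Writing $\hat c_t$ for the estimate used in round $t$, the expected cost is
$$\mathbb E\sum_t\hat c_t(u_t)+\mathbb E\sum_t(c-\hat c_t)(u_t)+D\,\mathbb E[\text{number of resets}].\tag{2}$$

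**The optimistic cost.** Let $p_t$ be the normalized weights after step 1 of round $t$, and let $l_t(i)=\hat c_t(u^i_t)$. Let $\mathcal H_t$ consist of the public history before the current window, all simulated moves up to round $t$, and all simulated outcomes up to round $t-1$. We claim that $I_t$ has law $p_t$ given $\mathcal H_t$.

This holds in the first round of a window. Suppose that it holds at $t$ and that $t+1$ is in the same window. With $Z_t=\sum_ip_t(i)e^{-\eta l_t(i)}$, we have
$$\mathbb P(I_{t+1}=i\mid\mathcal H_t)=p_t(i)e^{-\eta l_t(i)}+(1-Z_t)p_{t+1}(i)=p_{t+1}(i).$$
By Lemma 2, the conditional law of the new simulated outcomes and moves, given the public history, depends only on $\mathcal H_t$. The index $I_{t+1}$ is a function of $I_t$, $\mathcal H_t$ and fresh coins. The two are therefore independent given $\mathcal H_t$, and the claim follows. It also follows that step 6 redraws the index with probability $\mathbb E[1-Z_t]\le\eta$.

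By Hoeffding's lemma, $\log Z_t\le-\eta\langle p_t,l_t\rangle+\eta^2/8$. Eliminations only decrease the total weight. On $E$, comparing the final total weight with that of $i^*$ and using $\hat c_t\le c$ gives
$$\sum_t\langle p_t,l_t\rangle\le\sum_tc(u_t^{i^*})+\frac{\log M}\eta+\frac{\eta T}8.$$
Outside $E$, the left side is at most $T$. By Lemma 2, the simulated run of $i^*$ has the law of a real run of $\mathsf A^{i^*}$. Hence
$$\mathbb E\sum_t\hat c_t(u_t)\le\mathrm{cost}_\omega(\mathsf A^{i^*},\mathbf b)+\frac{\log M}\eta+\frac{\eta T}8+2.\tag{3}$$

**The confidence widths.** We handle the delayed updates as in [12]. Let
$$\Phi_t=\tfrac12\log\det(\mathbf I+\mathbf K_t)=\tfrac12\sum_{r\le t}\log\big(1+\sigma_{r-1}^2(u_r)\big).$$
Since $x\le2\log(1+x)$ on $[0,1]$,
$$\sum_t\sigma_{t-1}^2(u_t)\le4\gamma_T.\tag{4}$$
The one-step posterior update and the Cauchy–Schwarz inequality give $\sigma_t^2(u)\ge\sigma_{t-1}^2(u)/(1+\sigma_{t-1}^2(u_t))$. Therefore $\sigma_r(u)\le e^{\Phi_t-\Phi_r}\sigma_t(u)$ for $r\le t$.

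At most $\gamma_T$ windows increase $\Phi$ by more than $1$. In all other windows, on $E$, we have $(c-\hat c_t)(u_t)\le2e\beta\sigma_{t-1}(u_t)$. By (4),
$$\mathbb E\sum_t(c-\hat c_t)(u_t)\le\tau\gamma_T+4e\beta\sqrt{T\gamma_T}+2.\tag{5}$$

**The resets.** A reset in round $t+1$ requires a new window, a redrawn index, or $y_t^{I_t}\ne y_t$. The first two causes account for at most $T/\tau+\eta T$ resets in expectation.

Suppose that round $t$ triggers the operation $x$ for the $j$-th time. After the insertion, the urn has at least $j/2$ elements. The empirical law of $r$ i.i.d. draws is within $\frac12\sqrt{m/r}$ of their law in expected total variation. By Lemma 2, the conditional probability that $y_t^{I_t}\neq y_t$ is thus at most
$$\sqrt{\lambda/j}+\mathrm{TV}(\theta_x,\theta_x^{I_t}).$$
If $j\ge2\tau+2$, the record had $n\ge\lfloor(j-\tau)/2\rfloor\ge j/4$ entries when the window began. The expert $I_t$ passed the test in step 1, so on $E$ the second term is at most $2\sqrt{\lambda/n}\le4\sqrt{\lambda/j}$. The sum of $j^{-1/2}$ over all rounds is at most $2\sqrt{NT}$. Hence
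$$\mathbb E[\text{number of resets}]\le T/\tau+\eta T+3N\tau+10\sqrt{NT\lambda}+2.\tag{6}$$

Substituting (3), (5) and (6) into (2), and using the choices of $\eta$ and $\tau$ together with $\gamma_T,N\le T$, proves the theorem. ∎

## B Proof of Theorem 2

We first treat random requests.

**Lemma 3.** *Assume (T). Let $P^1,\dots,P^G$ be laws on request sequences, and let $\Lambda=2\log G+16N\lambda(1+\log T)+4$. There is a player $\mathsf P$ such that, for every $j$, every $\theta$ and every algorithm $\mathsf A$, the costs $C=\mathbb E_{\mathbf b\sim P^j}\mathrm{cost}_\theta(\mathsf P,\mathbf b)$ and $C^\circ=\mathbb E_{\mathbf b\sim P^j}\mathrm{cost}_\theta(\mathsf A,\mathbf b)$ satisfy*
$$\sqrt C\le\sqrt{C^\circ}+13\sqrt{D\Lambda}.$$

*Proof.* **The player.** Let $Q=\frac1G\sum_{j'}P^{j'}$ and $h_t=(b_1,\dots,b_{t-1})$. The forecast $Q_t=Q(\cdot\mid h_t)$ of the next request is that of MW with the logarithmic loss. It is defined arbitrarily on histories of probability zero. With $P_t=P^j(\cdot\mid h_t)$, the chain rule gives
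$$\mathbb E\sum_tH^2(P_t,Q_t)\le\mathrm{KL}(P^j\|Q)\le\log G.\tag{7}$$

For each operation $x$, the player keeps a confidence set $\mathcal K_x$, initially the whole simplex. Whenever her number $n$ of samples of $x$ reaches a power of two, she sets $\mathcal K_x=\{p:H^2(p,\bar\theta_{x,n})\le\lambda/n\}$. Let $\mathcal K^t$ be the collection of sets at the start of round $t$. It changes at most $J=N(1+\log_2T)$ times, and $J+1\le\Lambda$. By Lemma 1(b), all sets contain the true distributions with probability at least $1-1/T$.

For a fixed collection $\mathcal K$, define $V^{\mathcal K}_{T+1}=0$ and, with $u=(z,a,b)$,
$$V_t^{\mathcal K}(s,h)=\min_{z,a}\Big\{D\mathbf 1[z\ne s]+\sum_bQ(b\mid h)\min_{p\in\mathcal K_{\psi(u)}}\sum_yp(y)\big[\ell(u,y)+V^{\mathcal K}_{t+1}(f(u,y),hb)\big]\Big\}.\tag{8}$$
In round $t$, the player uses a minimizing pair $(z_t,a_t)$ for $V_t^{\mathcal K^t}(s_t,h_t)$.

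Write $W^{\mathcal K}_t(h)=\min_sV_t^{\mathcal K}(s,h)$, and define
$$v^{\mathcal K}_t(s,h)=V_t^{\mathcal K}(s,h)-W_t^{\mathcal K}(h),\qquad g^{\mathcal K}_t(h)=W_t^{\mathcal K}(h)-\sum_bQ(b\mid h)W_{t+1}^{\mathcal K}(hb).$$
Since resets are available, $v_t^{\mathcal K}\in[0,D]$. Since costs are nonnegative, $g_t^{\mathcal K}\ge0$.

**Two runs.** Run $\mathsf A$ on the same requests in a second copy of the system, with independent randomness. Let $\mathbb E_t$ and $\mathrm{Var}_t$ condition on the past of both runs and on both decisions in round $t$. These depend on $\mathbf b$ only through $h_t$, so the conditional law of $b_t$ is $P_t$.

The following definitions apply to either run, and always use the *player's* sets $\mathcal K^t$. Let $r_t\in\{0,D\}$ be the reset cost and let $\ell_t=\ell(u_t,y_t)$. Put
$$g_t=g_t^{\mathcal K^t}(h_t),\quad v_t=v_t^{\mathcal K^t}(s_t,h_t),\quad v'_{t+1}=v_{t+1}^{\mathcal K^t}(s_{t+1},h_{t+1}),\quad X_t=\ell_t+v'_{t+1}\in[0,2D].$$
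The number $g_t$ is the same in both runs. Given the past, $X_t$ is a function of $(b_t,y_t)$. Let $R_t$ be the true conditional law of this pair.

Let $\tilde R_t$ be the law that draws $b$ from $Q_t$ and then draws $y$ from a member of the relevant set $\mathcal K^t_x$. For the player, this member is the inner minimizer in (8). For $\mathsf A$, it is $\theta_x$ whenever $\theta_x\in\mathcal K^t_x$, and an arbitrary member otherwise. With $e_t=\mathbb E_{R_t}X_t-\mathbb E_{\tilde R_t}X_t$, equation (8) gives
$$g_t+v_t\le r_t+\mathbb E_tX_t-e_t,\qquad\text{with equality for the player.}\tag{9}$$

**The distance between the laws.** In both runs,
$$\mathbb E\sum_tH^2(R_t,\tilde R_t)\le\Lambda.\tag{10}$$
For $\mathsf A$, the summand equals $H^2(P_t,Q_t)$ whenever the sets contain the truth. The expectation is thus at most $\log G+2$ by (7).

For the player, let $\tilde\theta_t$ be the inner minimizer at the realized request. The triangle inequality gives
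$$H^2(R_t,\tilde R_t)\le2H^2(P_t,Q_t)+2\,\mathbb E_tH^2(\theta_{x_t},\tilde\theta_t).$$
At the $r$-th use of an operation, with $r\ge2$, its set was built from at least $r/2$ samples. If the set contains the truth, then $H^2(\theta_{x_t},\tilde\theta_t)\le8\lambda/r$. This bound is trivial for $r=1$. Hence $\mathbb E\sum_tH^2(\theta_{x_t},\tilde\theta_t)\le8N\lambda(1+\log T)+2$, which proves (10).

**The total error.** Fix either run. Let $K$ be its expected cost, and put $\mathcal E=\mathbb E\sum_t|e_t|$ and $\Sigma=\mathbb E\sum_t\mathrm{Var}_t(X_t)$. Integrate $X_t-\mathbb E_tX_t$ against the identity
$$\tilde R_t-R_t=\big(\sqrt{\tilde R_t}-\sqrt{R_t}\big)^2+2\sqrt{R_t}\big(\sqrt{\tilde R_t}-\sqrt{R_t}\big).$$
This gives $|e_t|\le2D\,H^2(R_t,\tilde R_t)+2\sqrt{\mathrm{Var}_t(X_t)}\,H(R_t,\tilde R_t)$. By (10) and the Cauchy–Schwarz inequality,
$$\mathcal E\le2D\Lambda+2\sqrt{\Lambda\Sigma}.\tag{11}$$

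By (9) and $g_t\ge0$, we have $\mathbb E_tX_t-v_t\ge-r_t-|e_t|$. Therefore
$$(\mathbb E_tX_t)^2\ge v_t^2+2v_t(\mathbb E_tX_t-v_t)\ge v_t^2-2D(r_t+|e_t|).$$
We also have $X_t^2\le(v'_{t+1})^2+3D\ell_t$. Moreover, $v'_{T+1}=0$, and $v'_{t+1}=v_{t+1}$ unless the sets change. Summing over $t$ yields
$$\Sigma\le JD^2+3DK+2D\mathcal E.$$
Insert this into (11) and use $2\sqrt{2D\Lambda\mathcal E}\le\mathcal E/2+4D\Lambda$. We obtain
$$\mathcal E\le16D\Lambda+7\sqrt{D\Lambda K}.\tag{12}$$

**The comparison.** In either run, $|\sum_t(v_t-v'_{t+1})|\le D(J+1)\le D\Lambda$. Summing (9) and applying (12) to each run gives
$$C\le\mathbb E\sum_tg_t+17D\Lambda+7\sqrt{D\Lambda C},\qquad\mathbb E\sum_tg_t\le C^\circ+17D\Lambda+7\sqrt{D\Lambda C^\circ}.$$
With $a=\sqrt{D\Lambda}$, these imply $(\sqrt C-\frac72a)^2\le(\sqrt{C^\circ}+\frac72a)^2+34a^2$. The lemma follows because $7+\sqrt{34}<13$. ∎

We can now prove the theorem. Let $\Lambda$ be as in Lemma 3 with $G=\lceil M(1+\log_2(T+1))\rceil$, so that $\Lambda=O(L)$. Define
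$$F(x)=x+26\sqrt{2D\Lambda(1+x)}+169D\Lambda,\qquad C^*(i,\mathbf b)=\mathrm{cost}_{\theta^i}(\mathsf A^i,\mathbf b)\in[0,T].$$
Consider the finite zero-sum game in which the minimizer picks a deterministic player $\mathsf P$ and the maximizer picks a pair $(i,\mathbf b)$. The payoff is $\mathrm{cost}_{\theta^i}(\mathsf P,\mathbf b)-F(C^*(i,\mathbf b))$.

Fix a mixed strategy of the maximizer. Group the pairs according to $i$ and $\lfloor\log_2(1+C^*)\rfloor$. There are at most $G$ groups of positive probability. Apply Lemma 3 to the conditional laws of $\mathbf b$ in these groups.

Within a group, the model and the algorithm are fixed. The conditional mean $C^\circ$ of $C^*$ satisfies $C^\circ\le2(1+C^*)$ for every member of the group. The conditional expected cost of the player from Lemma 3 is therefore at most
$$C^\circ+26\sqrt{D\Lambda C^\circ}+169D\Lambda\le\mathbb E[F(C^*)\mid\text{group}].$$
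Thus every mixed strategy of the maximizer has a response with nonpositive expected payoff. By von Neumann's minimax theorem, one randomized player has nonpositive payoff against every pair $(i,\mathbf b)$. ∎

## C Proof of Corollaries 1 and 2

Under (K), we need to discretize the costs.

**Lemma 4.** *The RKHS ball of radius $B$ can be partitioned into at most $e^{5\gamma_T}$ sets of diameter at most $\xi=10B\sqrt{\gamma_T/T}$ in the supremum norm.*

*Proof.* Choose $u_1,\dots,u_T$ greedily, with $u_t$ maximizing $\sigma_{t-1}$. By (4), $\sigma_T^2(u)\le4\gamma_T/T$ for all $u$. Let $\phi$ be the feature map, which is finite-dimensional because there are finitely many moves. Let $\mathbf V=\mathbf I+\sum_t\phi(u_t)\phi(u_t)^\top$. Then $\det\mathbf V\le e^{2\gamma_T}$, and $|h(u)|\le\|h\|_{\mathbf V}\,\sigma_T(u)$ for every $h$ in the RKHS.

Let $Y$ be the span of the eigenvectors of $\mathbf V$ with eigenvalue at least $2$. Its dimension $r$ satisfies $2^r\le e^{2\gamma_T}$. Project the ball onto $Y$, and take a maximal subset of the projection that is $B$-separated in $\|\cdot\|_{\mathbf V}$. The $\mathbf V$-balls of radius $B/2$ around its points have disjoint interiors and lie in the projection dilated by $3/2$. Comparing volumes, the subset has at most $3^r\sqrt{\det\mathbf V}\le e^{5\gamma_T}$ points.

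Assign each function to the point nearest to its projection. Two functions assigned to the same point differ by at most $2B+2\sqrt2B\le5B$ in $\|\cdot\|_{\mathbf V}$, and hence by at most $\xi$ pointwise. ∎

We now prove both corollaries. Under (T), put $\xi=0$ and measure costs by their realized values $\ell(u_t,y_t)$. Every algorithm has cost at most $T$, so we may assume $\alpha_\omega\le T$.

Partition $\Omega$ into cells in which any two models satisfy
$$|\rho_\omega-\rho_{\omega'}|\le\frac1T,\qquad|\alpha_\omega-\alpha_{\omega'}|\le1,\qquad\max_x\mathrm{TV}(\theta_x,\theta'_x)\le\frac1{2\bar\rho DT^2},$$
and, under (K), also $\|c-c'\|_\infty\le\xi$. Uniform grids and Lemma 4 give such a partition into $M$ cells, with $\log M=\tilde O(Nm)$ under (T) and $\log M\le5\gamma_T+\tilde O(Nm)$ under (K). From each nonempty cell choose a model $\omega'=(c',\theta')$, and include the expert $(\mathsf A_{\omega'},\theta')$. If there is only one cell, include its expert twice.

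Let $\omega=(c,\theta)$ be the true model and let $\omega'$ be the representative of its cell. Put $\omega''=(c,\theta')$ under (K) and $\omega''=\omega'$ under (T). The runs of any strategy in $\omega$ and in $\omega''$ can be coupled to agree except with probability $1/(2\bar\rho DT)$. Total costs lie in $[0,2DT]$, so the two expected costs differ by at most $1/\bar\rho$. Passing from $\omega''$ to $\omega'$ changes the cost of an algorithm by at most $T\xi$.

It follows that $\mathrm{OPT}_{\omega'}(\mathbf b)\le\mathrm{OPT}_\omega(\mathbf b)+T\xi+1/\bar\rho$. By (1),
$$\mathrm{cost}_{\omega''}(\mathsf A_{\omega'},\mathbf b)\le U_{\omega'}(\mathbf b)+T\xi\le U_\omega(\mathbf b)+(\rho_\omega+1)T\xi+3.$$
Apply Theorem 1 or Theorem 2 in the model $\omega''$, and return to $\omega$ at a further cost of at most $1$. This gives the displayed bounds of both corollaries. The last statement of Corollary 2 follows from $2\sqrt{xU}\le\varepsilon U+x/\varepsilon$. ∎

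## D Proof of Theorem 3

Let $m'=\lfloor m/2\rfloor$ and $\Delta=\frac18\sqrt{d_0/n}\le\frac18$. Models are indexed by sign arrays $\nu\in\{\pm1\}^{(N-1)\times m'}$. For $x<N$, the outcome of operation $x$ is a pair $(j,w)$. The index $j$ is uniform on $[m']$, and the sign $w$ equals $\nu_{xj}$ with probability $\frac12+\Delta$. Operation $N$ has a fixed outcome.

The states are $0$ and $1$, with $s_1=0$. The actions are the vectors $a\in\{\pm1\}^{m'}$. There are three kinds of request.

- A *test* of $x<N$ costs nothing, triggers operation $x$, and sets the state to $\mathbf 1[a_j\ne w]$.
- A *bill* costs the current state, triggers operation $N$, and leaves the state unchanged.
- An *idle* request costs nothing, triggers operation $N$, and leaves the state unchanged.

We allow every strategy to see the request before choosing $a$, using tables as in Section 2. The algorithm that answers a test of $x$ with $a=\nu_x$ minimizes the probability of state $1$ after every test. It is therefore optimal on every request sequence, and (1) holds with $\rho_\omega=1$ and $\alpha_\omega=0$.

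Let $\mathbf b$ consist of $n$ blocks, followed by idle requests. Each block is one test followed by $D$ bills, and each $x<N$ is tested equally often. Then $U_\omega(\mathbf b)=nD(\frac12-\Delta)$, which lies in the stated range.

If a test leaves the state at $1$, any player pays at least $D$ during the next $D$ rounds, either through the bills or through a reset. Her excess cost is therefore at least
$$2\Delta D\sum_{\text{tests }t}\frac1{m'}\sum_{j\le m'}\mathbb P\big(a_{t,j}\ne\nu_{x_tj}\big).\tag{13}$$

The sequence of operations is determined by $\mathbf b$. Flipping one sign $\nu_{xj}$ changes the law of all the outcomes by a KL divergence of
$$\frac n{d_0}\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{16n\Delta^2}{d_0}=\frac14,$$
and hence by at most $\frac12$ in total variation. For uniformly random $\nu$, each probability in (13) is thus at least $\frac14$. The average excess is at least $\Delta Dn/2=D\sqrt{d_0n}/16$, so some model has at least this excess. ∎
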